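\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CG}{\Psi^{\mathrm{CG}}}
\newcommand{\EV}{\Psi^{\mathrm{EV}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Total variation thresholds for conjugate gradient and Lanczos posteriors in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
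\maketitle

\begin{abstract}
Conjugate gradient (CG) and Lanczos iterations are standard tools for approximating the posterior in Gaussian process regression. Their statistical theory treats them as imperfect substitutes for an idealized variational posterior, built from the leading eigenvectors of the kernel matrix. We ask after how many iterations the CG posterior becomes the true posterior, and whether the idealization is in fact the better approximation.

For kernels with eigenvalues of order $j^{-b}$, we determine the Kullback-Leibler divergence between the CG posterior and the true posterior, including its constant. Their total variation distance falls from one to zero, along an explicit profile, at order $n^{2/(2b-1)}$ iterations. For the eigenvector posterior the exponent is $1/(b-1)$, and no method that compresses the responses linearly does better. Thus CG outperforms its idealization by a power of $n$. For the covariance alone, one eigenvector is worth exactly $\sqrt\pi\,\Gamma(1+1/b)/\Gamma(1/2+1/b)<2$ iterations. All results apply to Mat\'ern priors of regularity $\alpha>d/4$ in any dimension $d$, for which we prove the required eigenvalue gaps of the random kernel matrix.
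\end{abstract}

\section{Introduction}

Gaussian process (GP) priors are popular in regression because they deliver an estimate and a measure of its uncertainty in closed form. Suppose that we observe
\begin{align}
Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{align}
where the $X_i$ are i.i.d.\ with law $G$ on $\mathfrak X\subset\R^d$, the errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the design, and $f_0\in L^2(G)$. A centered GP prior with kernel $k$ leads to a Gaussian posterior $\Pi_n$ with mean and covariance
\begin{align}\label{eq:post}
k(X,x)^\top K_\sigma^{-1}Y,\qquad k(x,x')-k(X,x)^\top K_\sigma^{-1}k(X,x'),
\end{align}
where $K=(k(X_i,X_j))_{i,j\le n}$ and $K_\sigma=K+\sigma^2I$. To avoid the cubic cost of the inverse, the computation aware GPs of \cite{W22} replace it by a matrix of rank $m$, which is determined by $m$ vectors called actions. The leading eigenvectors of $K$ yield a posterior $\EV_m$. The CG search directions yield a posterior $\CG_m$, which only requires matrix vector products.

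Stankewitz and Szab\'o \cite{SS24} show that $\EV_m$ is a variational posterior in the sense of \cite{Tit09}, whose contraction rates are known from \cite{NSZ22}. They then derive the same rates for $\CG_m$ by treating it as a perturbation of $\EV_m$, at the price of a logarithmic factor in $m$. In their simulations, a factor of two suffices. Contraction does not imply closeness to $\Pi_n$, however, and their bound on the Kullback-Leibler divergence tends to infinity. To transfer arbitrary posterior statements, such as the level of a credible band, one needs convergence in total variation.

In this work, we determine when this convergence takes place, and find that it reverses the ranking of the two methods. For a Mat\'ern prior of regularity $\alpha$, the relevant numbers of actions are
\begin{align}\label{eq:three}
\underbrace{n^{d/(2\alpha+d)}}_{\text{contraction}}\quad\ll\quad
\underbrace{n^{2d/(4\alpha+d)}}_{\CG_m\text{ becomes }\Pi_n}\quad\ll\quad
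\underbrace{n^{d/(2\alpha)}}_{\EV_m\text{ becomes }\Pi_n}.
\end{align}
For the Ornstein-Uhlenbeck prior, for example, any $m\gg n^{2/3}$ iterations reproduce the posterior, whereas $n^{0.99}$ exact eigenvectors give a measure that is asymptotically singular to it. We obtain the divergence of $\CG_m$ with its exact constant, and show that it is less than six times that of the best possible $m$ actions. We also find the exact number of iterations that the covariance needs per eigenvector. It is always smaller than two, which explains the factor seen in the simulations.

The closest earlier results concern inducing variables. Burt, Rasmussen and van der Wilk \cite{BRW19,BRW20} bound the divergence from above by the tail of the trace of $K$, which leads to the third exponent in \eqref{eq:three}. They also give a spectral lower bound that is valid for all responses and corresponds to the second exponent. The benefit of treating mean and covariance separately appears in \cite{S15,CB17}. Xun \cite{Xun26} proves that one response dependent inducing variable beyond those needed for the covariance suffices, and constructs separations between different responses. For Krylov methods, \cite{HAC24} points out that the mean converges faster than the covariance, and \cite{Li26} derives upper bounds on the divergence in linear inverse problems. To our knowledge, it was not known that CG attains the spectral lower bound, nor what its divergence is.

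Our analysis builds on the potential theory of Ritz values developed in \cite{Rak96,Kui00,BK01}. That theory treats bounded spectra and $m$ proportional to $n$. Here the rescaled spectrum is unbounded and has infinite mass, so we give a direct proof. Superlinear convergence of the Lanczos method for inverse elliptic operators is studied in \cite{Han97}. Any single vector Krylov method also needs separated eigenvalues. These are obtained in \cite{SS24} from a simple population spectrum, for $m\ll\sqrt n$, and in \cite{MMM24} by perturbing the matrix. We show that for Mat\'ern kernels the random design alone produces the gaps, for all $m\le n^{1-\epsilon}$.

Section \ref{sec:alg} introduces the approximations, and Section \ref{sec:dist} expresses their distance to $\Pi_n$ through a residual matrix and a residual vector. The main results follow in Section \ref{sec:main} and are applied to two classes of priors in Section \ref{sec:ex}. Section \ref{sec:tech} presents the analysis of the Krylov space. Appendices \ref{app:main}, \ref{app:aux} and \ref{app:ex} contain the proofs of the main results, the auxiliary results and the examples.

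\medskip\noindent\textbf{Notation.}
The constants $c,C>0$ do not depend on $n$ and may change between occurrences. We use $\lesssim$ and $\asymp$ for bounds up to such constants, and $\sim$ when a ratio tends to one. Limits of random quantities are in probability under $f_0$, and ``with high probability'' means with probability tending to one. We write $\mathbf f=(f(X_i))_{i\le n}$, $\|\cdot\|$ for the Euclidean and the operator norm, and $\Phi$ for the standard normal distribution function. The distance $\tv$ takes values in $[0,1]$.

\section{Approximate posteriors from linear actions}\label{sec:alg}

\subsection{The general approximation}

Let $S\subset\R^n$ be the span of the actions, which may depend on all the data, and let the columns of $V$ be an orthonormal basis of $S$. The algorithm of \cite{W22} returns the GP $\Psi_S$ obtained from \eqref{eq:post} by replacing $K_\sigma^{-1}$ with
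\begin{align}
C_S=V(V^\top K_\sigma V)^{-1}V^\top.
\end{align}
This is the posterior given $V^\top Y$ when $V$ is treated as fixed, see \cite{W24}. We regard $\Psi_S$ and $\Pi_n$ as laws of processes indexed by $\mathfrak X$.

\subsection{Eigenvector and Krylov actions}

We assume that $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ for an orthonormal basis $(\phi_j)$ of $L^2(G)$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Let $\widehat\mu_j=n\widehat\lambda_j$ be the eigenvalues of $K$ in decreasing order, with orthonormal eigenvectors $\widehat u_j$. The posteriors $\EV_m$ and $\CG_m$ correspond to
\begin{align}
S=\vspan\{\widehat u_1,\dots,\widehat u_m\}\qquad\text{and}\qquad S=\mathcal K_m:=\vspan\{Y,KY,\dots,K^{m-1}Y\}.
\end{align}
The Lanczos posterior started at $Y$ is also $\CG_m$, see \cite{SS24}. As in that paper, we work in exact arithmetic and without preconditioning. The kernel and $\sigma$ are fixed.

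\section{Distance to the true posterior}\label{sec:dist}

Put $B=K/\sigma^2$ and denote its eigenvalues by $\beta_j=\widehat\mu_j/\sigma^2$. Complete $V$ to an orthogonal matrix $(V,V_\perp)$, and let $B_{11},B_{12},B_{21},B_{22}$ be the blocks of $B$ in this basis. The residual matrix and the residual vector are
\begin{align}
R=B_{22}-B_{21}(I+B_{11})^{-1}B_{12},\qquad r=\sigma^{-1}V_\perp^\top(Y-K_\sigma C_SY).
\end{align}
Since $Y-K_\sigma C_SY$ is orthogonal to $S$, its norm is $\sigma\|r\|$. We measure the excess variance by
\begin{align}
\Delta(\Psi)=\sup_\Lambda\frac{\Var_\Psi\Lambda}{\Var_{\Pi_n}\Lambda}-1,
\end{align}
where $\Lambda$ runs through the finite linear combinations of point evaluations with positive prior variance. In the terminology of \cite{W22}, this is the largest ratio of computational to mathematical uncertainty. Set $\psi(y)=y-\log(1+y)$.

\begin{lemma}[Arbitrary actions]\label{lem:div}
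Let $\dim S=m$, and let $\varrho_1\ge\varrho_2\ge\dots$ be the eigenvalues of $R$. Then:
\begin{enumerate}[label=(\roman*)]
\item $2\kl(\Psi_S,\Pi_n)=\tr\psi(R)+r^\top R(I+R)^{-1}r$.
\item $1-\tv(\Psi_S,\Pi_n)\le\exp\big(-\frac14\sum_j\varrho_j^2/(2+\varrho_j)^2\big)$.
\item $\beta_{j+m}\le\varrho_j\le\beta_j$, and enlarging $S$ does not increase any $\varrho_j$.
\item $\Delta(\Psi_S)=\|R\|$.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix \ref{app:aux}. Part (i) shows where the two methods differ. When $R$ is small, the first term is quadratic in $R$. For eigenvector actions, $r$ contains the projected noise, so the second term is linear in $R$ and dominates. CG makes $r$ negligible. The main task is to find the spectrum of $R$ for the Krylov space.

\section{Main results}\label{sec:main}

We consider polynomially decaying eigenvalues.
\begin{itemize}[leftmargin=3em]
\item[(A1)] \textbf{(EVD):} $\lambda_j\sim c_0j^{-b}$ for some $c_0>0$ and $b>1$.
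\item[(A2)] \textbf{(ESp):} There is a $\kappa\in(0,1]$ with the following property. For every $\kappa'<\kappa$ there are $\eta\in(0,1)$ and $C>0$ such that, with high probability, the empirical spectrum satisfies
\begin{align}\label{eq:esp}
\Big|\frac{\widehat\lambda_j}{c_0j^{-b}}-1\Big|\le Cj^{-\eta}\quad\text{and}\quad\widehat\lambda_j-\widehat\lambda_{j+1}\ge n^{-C}\qquad\text{for all }j\le n^{\kappa'}.
\end{align}
\end{itemize}
Both assumptions are in force throughout this section. They allow multiple population eigenvalues, and we verify them in Section \ref{sec:ex}, with $\kappa=1$ for Mat\'ern kernels. A sequence $m=m_n$ is \emph{admissible} if $n^{1/(b+2)+\epsilon}\le m\le n^{\kappa-\epsilon}$ for some $\epsilon>0$ and all large $n$. We write
\begin{align}
\bar n=\frac{c_0n}{\sigma^2},\qquad a=\bar n\,m^{-b},\qquad\gamma=\sqrt\pi\,\frac{\Gamma(1+1/b)}{\Gamma(1/2+1/b)}.
\end{align}
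If $W$ has the arcsine law on $[0,1]$, then $1/\gamma=\E W^{1/b}$. Since $\E W=1/2$ and $\E\log W=-\log4$, we have $1<\gamma<2$ and, by Jensen's inequality, $2<\gamma^b<4$.

\begin{theorem}[Kullback-Leibler asymptotics]\label{thm:kl}
For every $f_0\in L^2(G)$ and every admissible $m$,
\begin{align}\label{eq:kl}
\kl(\CG_m,\Pi_n)\sim m\int_1^\infty h(a\gamma^bt^{-b})\,dt,\qquad h(y)=\frac y4-\log\frac{1+\sqrt{1+y}}2.
\end{align}
In particular,
\begin{align}\label{eq:regimes}
\kl(\CG_m,\Pi_n)\sim
\begin{cases}
\dfrac{\gamma^b}{4(b-1)}\,\bar n\,m^{1-b},&m\ll n^{1/b},\\[2ex]
\dfrac{3\gamma^{2b}}{32(2b-1)}\,\bar n^2m^{1-2b},&m\gg n^{1/b}.
\end{cases}
\end{align}
Moreover, $\kl(\CG_m,\Pi_n)\le(\frac38\gamma^{2b}+o_P(1))\inf_{\dim S\le m}\kl(\Psi_S,\Pi_n)$, and $\frac38\gamma^{2b}<6$.
\end{theorem}

The decay of the divergence thus accelerates at $m\asymp n^{1/b}$. The eigenvector posterior has no such second phase.

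\begin{proposition}[Eigenvector posterior]\label{prp:ev}
Let $m$ be admissible and $\sum_jj^{b-1}\langle f_0,\phi_j\rangle^2<\infty$. With $\chi(y)=\psi(y)+y/(1+y)$,
\begin{align}
\kl(\EV_m,\Pi_n)\sim\frac m2\int_1^\infty\chi(at^{-b})\,dt\asymp n\,m^{1-b}.
\end{align}
\end{proposition}

\noindent The ratio $\kl(\CG_m,\Pi_n)/\kl(\EV_m,\Pi_n)$ therefore tends to $\gamma^b/2\in(1,2)$ if $m\ll n^{1/b}$, and is of order $nm^{-b}\to0$ if $m\gg n^{1/b}$. The next result answers the question from the introduction.

\begin{theorem}[Total variation threshold]\label{thm:tv}
Suppose that $2/(2b-1)<\kappa$ and $m/\bar n^{2/(2b-1)}\to\tau\in[0,\infty]$. Then, for every $f_0\in L^2(G)$,
\begin{align}\label{eq:tv}
\tv(\CG_m,\Pi_n)\longrightarrow2\Phi\Big(\frac{\gamma^b}8\sqrt{\frac3{2b-1}}\;\tau^{1/2-b}\Big)-1,
\end{align}
where the limit is one for $\tau=0$ and zero for $\tau=\infty$.
\end{theorem}

To compare this with other methods, we call a random probability measure $\Xi_n$ an \emph{$m$-dimensional linear compression} if it is a measurable function of $(X,\zeta,D^\top Y)$. Here $\zeta$ is auxiliary randomness independent of $(X,Y)$, and $D\in\R^{n\times m}$ is a function of $(X,\zeta)$. The measure need not be Gaussian. Examples are $\EV_m$, posteriors based on $m$ random features, and variational posteriors whose $m$ inducing variables are selected without the responses.

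\begin{theorem}[Lower bounds]\label{thm:low}
Let $f_0\in L^2(G)$ and $m\le n^{\kappa-\epsilon}$ for some $\epsilon\in(0,\kappa)$.
\begin{enumerate}[label=(\roman*)]
\item If $m\ll n^{2/(2b-1)}$, then $\inf_{\dim S\le m}\tv(\Psi_S,\Pi_n)\to1$.
\item If $m\ll n^{1/(b-1)}$, then $\tv(\Xi_n,\Pi_n)\to1$ for all $m$-dimensional linear compressions $\Xi_n$.
\end{enumerate}
\end{theorem}

\begin{remark}[The starting vector]
The guarantees of \cite{SS24} are the same whether the Lanczos algorithm starts at $Y$ or at an independent Gaussian vector. The second choice gives a linear compression. In total variation, the choice of the starting vector therefore changes the exponent of the required number of iterations.
\end{remark}

If only variances are compared, eigenvectors do have an advantage, and its size is exactly $\gamma$.

\begin{theorem}[Iterations per eigenvector]\label{thm:rate}
Let $f_0\in L^2(G)$, let $m$ be admissible and let $\ell/m\to t\in(0,\infty)$.
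\begin{enumerate}[label=(\roman*)]
\item If $t<1/\gamma$, then, with high probability, $\Var_{\CG_m}\Lambda\le(1+e^{-cm})\Var_{\EV_\ell}\Lambda$ simultaneously for all $\Lambda$.
\item $\Delta(\CG_m)/\Delta(\EV_\ell)\to(\gamma t)^b$. In particular, the conclusion of (i) fails if $t>1/\gamma$.
\end{enumerate}
\end{theorem}

\noindent Up to an exponentially small error, the pointwise credible intervals after $2\ell$ iterations are thus nowhere wider than those based on $\ell$ exact eigenvectors. No smaller factor gives (i) for all $b$, since $\gamma\to2$ as $b\to1$. Finally, the threshold can be detected without knowing $b$ or $c_0$.

\begin{corollary}[A computable certificate]\label{cor:cert}
Let $V$ be the Lanczos basis of $\mathcal K_m$, let $w_m$ be the CG iterate, and set
\begin{align*}
\widehat D_m=\frac{\|K\|_{\mathrm{HS}}^2-\|V^\top KV\|_{\mathrm{HS}}^2}{4\sigma^4}+\frac{\|Y-K_\sigma w_m\|^2}{2\sigma^2}.
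\end{align*}
Then $\kl(\CG_m,\Pi_n)\le\widehat D_m$ for all data and all $m$. For admissible $m\gg n^{1/b}$, the ratio of the two sides tends to one.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Mat\'ern priors}

Let $\mathfrak X=[0,1]^d$, and let $G$ have a strictly positive Lipschitz density $g$. For $\alpha,c_1,c_2>0$, the Mat\'ern kernel is
\begin{align}\label{eq:matern}
k(x,x')=c_1M_\alpha(c_2\|x-x'\|),\qquad M_\alpha(t)=t^\alpha\mathsf K_\alpha(t),
\end{align}
with $\mathsf K_\alpha$ the modified Bessel function of the second kind. For $d\ge2$, symmetries of the cube can produce multiple population eigenvalues. The gaps in (ESp) then have to come from the design.

\begin{proposition}[Spectrum of Mat\'ern matrices]\label{prp:matern}
For all $\alpha>0$ and $d\ge1$, Assumptions \textup{(EVD)} and \textup{(ESp)} hold with $b=1+2\alpha/d$ and $\kappa=1$.
\end{proposition}

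\noindent The proof is in Appendix \ref{app:ex}. Combining it with Theorems \ref{thm:tv} and \ref{thm:low} gives the following statement.

\begin{corollary}[Mat\'ern priors]
Let $f_0\in L^2(G)$ and $m\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>d/4$, then $\tv(\CG_m,\Pi_n)\to0$ if and only if $m\gg n^{2d/(4\alpha+d)}$. If $\alpha\le d/4$, the distance tends to one for every choice of $m$ actions.
\item Every $m$-dimensional linear compression satisfies $\tv(\Xi_n,\Pi_n)\to1$ if $m\ll n^{d/(2\alpha)}$. For $\alpha\le d/2$, this condition always holds.
\end{enumerate}
\end{corollary}

\noindent For $\alpha=d/2$, the constant is $\gamma=\pi/2$. The Mat\'ern simulation in \cite{SS24} has $d=1$ and $\alpha=0.6$, so $\gamma\approx1.53$. On the scale of Theorem \ref{thm:rate}, its $40$ and $80$ iterations correspond to about $26$ and $52$ eigenvectors. This agrees with the reported credible bands, which are wider than those of $\EV_{40}$ after $40$ iterations and comparable after $80$. Note that our comparisons count actions and not arithmetic operations: $m$ inducing points cost $O(nm^2)$, whereas $m$ dense CG iterations cost $O(mn^2)$.

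\subsection{Random series priors}

Our second example is the polynomial series prior of \cite{SS24} with fixed scale.

\begin{proposition}[Series priors]\label{prp:series}
If $\lambda_j=c_0j^{-b}$ with $b>1$ and $\sup_j\E|\phi_j(X_1)|^8<\infty$, then \textup{(ESp)} holds with $\kappa=1/2$.
\end{proposition}

\noindent Hence the results of Section \ref{sec:main} apply to this prior, with Theorem \ref{thm:tv} requiring $b>5/2$.

\section{Technical analysis}\label{sec:tech}

\subsection{Rescaling and the limiting spectra}

Fix an admissible $m$ and put $N=\lfloor n^{\kappa-\epsilon/2}\rfloor$. Let $\mathcal E_n$ be the event on which \eqref{eq:esp} holds for $j\le N$ and
\begin{align}\label{eq:good}
\sum_{j>N}\widehat\lambda_j\le N^{1-b}\log n,\qquad\|Y\|\le n,\qquad\min_{j\le n}|\langle Y,\widehat u_j\rangle|\ge n^{-2}.
\end{align}
Its probability tends to one. The first two bounds follow from Markov's inequality, using $\E\sum_{j>N}\widehat\lambda_j\le\sum_{j>N}\lambda_j$ from \cite{STW02}. The third follows from a union bound, since $\langle Y,\widehat u_j\rangle$ is normal with variance $\sigma^2$ given $X$. The rest of this section is deterministic: all limits hold along any sequence of outcomes in $\mathcal E_n$.

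Let $A=B/a$, with eigenvalues $x_j=\beta_j/a$. Then
\begin{align}\label{eq:x}
x_j\asymp(m/j)^b,\qquad m\,x_j^{-1/b}=j+O(j^{1-\eta}),\qquad j\le N.
\end{align}
The first $m$ eigenvalues are distinct and their eigenvectors are not orthogonal to $Y$, so $\dim\mathcal K_m=m$. Define measures on $[0,\infty)$ by
\begin{align}
\nu=\int_0^1\mathbb P\big((\gamma/t)^bW\in\cdot\,\big)\,dt,\qquad\rho=\int_1^\infty\mathbb P\big((\gamma/t)^bW\in\cdot\,\big)\,dt.
\end{align}
Such mixtures of arcsine laws describe Jacobi matrices with slowly varying entries \cite{KVA99}. The constant $\gamma$ is chosen so that, for $x>0$,
\begin{align}\label{eq:split}
(\nu+\rho)(x,\infty)=\gamma x^{-1/b}\,\E W^{1/b}=x^{-1/b}=\lim\frac1m\#\{j:x_j>x\}.
\end{align}
The support of $\rho$ is $[0,\gamma^b]$. We will show that $\nu$ is the part of the spectrum captured by the Krylov space and that $\rho$ is the part left in $R$.

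The classical identity $\E\log|x-W|=-\log4+2\operatorname{arcosh}\sqrt{x\vee1}$, $x\ge0$, gives
\begin{align}\label{eq:U}
U(x):=\int\log|x-y|\,\nu(dy)=U_0+2\int_0^1\operatorname{arcosh}\sqrt{(x\,t^b\gamma^{-b})\vee1}\;dt
\end{align}
for a finite constant $U_0$. So $U$ is continuous, equal to $U_0$ on $[0,\gamma^b]$, and strictly increasing afterwards.

\subsection{Analysis of the Krylov space}

We first select $m$ eigenvalues that are distributed according to $\nu$.

\begin{lemma}[Interpolation nodes]\label{lem:nodes}
There are indices $j_1<\dots<j_m\le N$, with $j_i=i$ for $i\le m/\gamma$, such that the empirical distribution of the nodes $z_i=x_{j_i}$ converges weakly to $\nu$. The polynomials $q(z)=\prod_l(z-z_l)$ and $q_i(z)=q(z)/(z-z_i)$ satisfy, uniformly in $i\le m$ and $j\notin\{j_1,\dots,j_m\}$,
\begin{align}\label{eq:nodes}
|q(x_j)|\vee|q_i(x_j)|\le e^{m(U_0+o(1))},\qquad|q_i(z_i)|\ge e^{m(U(z_i)-o(1))}.
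\end{align}
\end{lemma}

Lagrange interpolation at these nodes controls both the converged and the unconverged Ritz values. The latter make up a positive fraction of all Ritz values and affect the constants in Section \ref{sec:main}.

\begin{proposition}[Eigenvectors and Ritz values]\label{prp:ritz}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $t<1/\gamma$ there is a $c>0$ such that eventually $\max_{j\le tm}\dist(\widehat u_j,\mathcal K_m)\le e^{-cm}$.
\item The empirical distribution of the eigenvalues $\theta_1\ge\dots\ge\theta_m$ of $V^\top AV$ converges weakly to $\nu$.
\end{enumerate}
\end{proposition}

A Krylov space is coupled to its complement by a matrix of rank one. We can therefore subtract the Ritz values from the spectrum of $A$.

\begin{proposition}[The CG residuals]\label{prp:res}
For $S=\mathcal K_m$, let $N_R(x)=\#\{j:\varrho_j>ax\}$. Then
\begin{align}\label{eq:res}
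\|R\|\sim\|BV_\perp\|\sim\gamma^ba,\qquad\int_0^\infty\Big|\frac{N_R(x)}m-\rho(x,\infty)\Big|\,dx\to0.
\end{align}
Moreover, eventually $\|r\|\le e^{-n^c}$ for all $S=\mathcal K_{m'}$ with $m'\ge m$.
\end{proposition}

\noindent These three results are proved in Appendix \ref{app:aux}.

\appendix
\section{Proofs of main results}\label{app:main}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:kl}} (Kullback-Leibler asymptotics)]
We have $\tr\psi(R)=\int_0^\infty a\psi'(ax)N_R(x)\,dx$, and $N_R$ eventually vanishes on $[4,\infty)$. The weight $a\psi'(ax)=a^2x/(1+ax)$ is at most $C(a\wedge a^2)$ on $[0,4]$ and at least $c(a\wedge a^2)$ on $[1,2]$. Hence \eqref{eq:res} gives, however $a$ varies with $n$,
\begin{align*}
\tr\psi(R)\sim m\int\psi(ax)\,\rho(dx)=m\int_1^\infty\E\psi(a\gamma^bt^{-b}W)\,dt\asymp m(a\wedge a^2).
\end{align*}
This is at least $n^{-C}$, so the term involving $r$ in Lemma \ref{lem:div}(i) is negligible. The standard integral $\E\log(1+yW)=2\log((1+\sqrt{1+y})/2)$ shows that $\E\psi(yW)=2h(y)$, which proves \eqref{eq:kl}. Since $\E W^2=3/8$, we have $h(y)\le(y/4)\wedge(3y^2/32)$, with asymptotic equality at infinity and at zero. Dominated convergence yields \eqref{eq:regimes}.

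By \eqref{eq:x} and \eqref{eq:small} below, $m^{-1}\#\{j>m:x_j>x\}$ converges to $(x^{-1/b}-1)_+$ in $L^1(0,\infty)$. The same argument as above and Lemma \ref{lem:div}(i) and (iii) give
\begin{align}\label{eq:oracle}
2\inf_{\dim S\le m}\kl(\Psi_S,\Pi_n)\ge\sum_{j>m}\psi(\beta_j)\sim m\int_1^\infty\psi(at^{-b})\,dt.
\end{align}
Put $T=\gamma^bW$, so that $\E T\le\E T^2=\frac38\gamma^{2b}$. For $v\ge0$, the inequality $(T+v)(1+vT)\ge T(1+v)^2$ implies
\begin{align*}
\E\frac{T^2}{1+vT}\le\frac{\E T^2+v\,\E T}{(1+v)^2}\le\frac{\E T^2}{1+v}.
\end{align*}
As $\psi(y)=\int_0^1y^2u(1+yu)^{-1}du$, it follows that $\E\psi(yT)\le\psi(y)\E T^2$. This proves the last claim.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prp:ev}} (Eigenvector posterior)]
Here $R=\operatorname{diag}(\beta_j)_{j>m}$ and $\sigma r=V_\perp^\top(\mathbf f_0+\varepsilon)$. Let $f_m=\sum_{j\le m}\langle f_0,\phi_j\rangle\phi_j$, and let $\mathbb H$ be the reproducing kernel Hilbert space of $k$. The assumption on $f_0$ gives $\|f_0-f_m\|_{L^2(G)}^2=o(m^{1-b})$ and, by Kronecker's lemma, $\|f_m\|_{\mathbb H}^2=o(m)$. Since $\mathbf f_m=K^{1/2}v$ with $\|v\|\le\|f_m\|_{\mathbb H}$,
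\begin{align*}
\|V_\perp^\top\mathbf f_0\|^2\le2\|\mathbf f_0-\mathbf f_m\|^2+2\widehat\mu_{m+1}\|f_m\|_{\mathbb H}^2=o_P(am).
\end{align*}
Given $X$, the pure noise part of $r^\top R(I+R)^{-1}r$ has mean $\sum_{j>m}\beta_j/(1+\beta_j)\lesssim am$ and variance at most $2\sum_{j>m}\beta_j^2\lesssim a^2m$. By the Cauchy-Schwarz inequality, the cross term is $o_P(am)$. Thus $2\kl(\EV_m,\Pi_n)=\sum_{j>m}\chi(\beta_j)+o_P(am)$. Since $3/4\le\chi'\le1$, the $L^1$ convergence used for \eqref{eq:oracle} completes the proof.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:low}} (Lower bounds)]
Increasing $m$ if necessary, we may assume that $m\to\infty$. For $p\in\{1,2\}$, the indices $m<j\le2m$ show that, with high probability,
\begin{align}\label{eq:tail}
\sum_{j>m}(1\wedge\beta_j)^p\gtrsim m\wedge n^pm^{1-pb}.
\end{align}
Part (i) follows from the case $p=2$ and Lemma \ref{lem:div}(ii) and (iii).

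For (ii), let $Q$ be the orthogonal projection onto $\ker D^\top$ and fix an integer $L$. With further independent copies $\varepsilon^{(l)}$ of $\varepsilon$, set
\begin{align*}
Y^{(l)}=\mathbf f_0+(I-Q)\varepsilon+Q\varepsilon^{(l)},\qquad l\le L.
\end{align*}
Each $(X,\zeta,Y^{(l)})$ has the law of $(X,\zeta,Y)$, and all of them produce the same $\Xi_n$. Let $\Pi^{(l)}$ be the true posterior given $Y^{(l)}$. Its marginal at the design is $N(HY^{(l)},\sigma^2H)$ with $H=B(I+B)^{-1}$. For $l\ne l'$, the Hellinger affinity of these marginals gives
\begin{align*}
1-\tv(\Pi^{(l)},\Pi^{(l')})\le\exp(-\xi^\top QHQ\xi/4),\qquad\xi=(\varepsilon^{(l)}-\varepsilon^{(l')})/(\sqrt2\sigma).
\end{align*}
Given $(X,\zeta)$, the quadratic form has mean $\tr(QH)\ge\sum_{j>m}\beta_j/(1+\beta_j)$ and variance at most twice its mean. It tends to infinity by \eqref{eq:tail} with $p=1$.

Nonnegative numbers satisfy $\sum_lv_l\le\max_lv_l+\sum_{l<l'}v_l\wedge v_{l'}$. We apply this to the minima of the densities of $\Xi_n$ and $\Pi^{(l)}$ and integrate, which yields
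\begin{align*}
\sum_{l\le L}\big(1-\tv(\Xi_n,\Pi^{(l)})\big)\le1+\sum_{l<l'}\big(1-\tv(\Pi^{(l)},\Pi^{(l')})\big).
\end{align*}
Taking expectations gives $\limsup\E(1-\tv(\Xi_n,\Pi_n))\le1/L$, and $L$ was arbitrary.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:tv}} (Total variation threshold)]
The case $\tau=0$ is contained in Theorem \ref{thm:low}(i). For $0<\tau<\infty$, the sequence $m$ is admissible, $a\to0$, and
\begin{align*}
\kl(\CG_m,\Pi_n)\to D_\tau:=\frac{3\gamma^{2b}}{32(2b-1)}\tau^{1-2b}.
\end{align*}
Proposition \ref{prp:res} gives $\|R\|\to0$ and $\|r\|\to0$, so $\sum_j\varrho_j^2\to4D_\tau$. By \eqref{eq:tilt} below, the law of $\mathcal L=\log(d\CG_m/d\Pi_n)$ under $\CG_m$ is that of
\begin{align*}
\kl(\CG_m,\Pi_n)+\tfrac12(\xi^\top R\xi-\tr R)+r^\top R^{1/2}\xi,
\end{align*}
with $\xi$ standard normal. Lyapunov's theorem shows that it converges to $N(D_\tau,2D_\tau)$. Consequently,
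\begin{align*}
\tv(\CG_m,\Pi_n)=\E_{\CG_m}(1-e^{-\mathcal L})_+\to2\Phi\big(\sqrt{D_\tau/2}\big)-1,
\end{align*}
which is \eqref{eq:tv}. For $\tau=\infty$, compare with $\lfloor\tau'\bar n^{2/(2b-1)}\rfloor$ iterations. Lemma \ref{lem:div}(i) and (iii) and the last part of Proposition \ref{prp:res} bound the divergence by $D_{\tau'}+o_P(1)$ for every $\tau'$. Pinsker's inequality gives the claim.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem \ref{thm:rate}} (Iterations per eigenvector)]
Let $v_0$ be the prior variance of $\Lambda$ and $v\in\R^n$ its prior covariance with $\mathbf f$. Then $\|v\|^2\le\widehat\mu_1v_0$ and
\begin{align*}
\Var_{\Psi_S}\Lambda=v_0-\max_{w\in S}\big(2v^\top w-w^\top K_\sigma w\big).
\end{align*}
For $S=\vspan\{\widehat u_j:j\le\ell\}$, the maximizer has norm at most $\|v\|/\sigma^2$. If $t<1/\gamma$, Proposition \ref{prp:ritz}(i) shows that projecting it onto $\mathcal K_m$ changes the objective by at most $n^Ce^{-cm}v_0$. Lemma \ref{lem:div}(iv) with $S=\{0\}$ gives $v_0\le(1+\beta_1)\Var_{\Pi_n}\Lambda\le(1+\beta_1)\Var_{\EV_\ell}\Lambda$. Since $m$ grows polynomially, (i) follows after decreasing $c$.

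For (ii), Lemma \ref{lem:div}(iv) and \eqref{eq:res} give $\Delta(\CG_m)\sim\gamma^ba$ and $\Delta(\EV_\ell)=\beta_{\ell+1}\sim t^{-b}a$. As $a\ge n^{-C}$, this rules out the conclusion of (i) when $\gamma t>1$.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Corollary \ref{cor:cert}} (A computable certificate)]
We have $0\le R\le B_{22}$. Both $B_{21}$ and $B_{22}-R$ have rank at most one, because $B\mathcal K_{m-1}\subset\mathcal K_m$. Hence
\begin{align*}
\|B\|_{\mathrm{HS}}^2-\|B_{11}\|_{\mathrm{HS}}^2-\tr R^2=2\|B_{21}\|^2+\tr\big((B_{22}-R)(B_{22}+R)\big)\in\big[0,4\|BV_\perp\|^2\big].
\end{align*}
Lemma \ref{lem:div}(i) and $\psi(y)\le y^2/2$ give the inequality. If $a\to0$, then $\frac14\tr R^2\sim\kl(\CG_m,\Pi_n)\asymp ma^2$, while the last display is $O(a^2)$ and $\|r\|$ is negligible.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lem:div}} (Arbitrary actions)]
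The densities of $\Psi_S$ and $\Pi_n$ with respect to the prior are proportional to $\exp(-\|V^\top(Y-\mathbf f)\|^2/(2\sigma^2))$ and $\exp(-\|Y-\mathbf f\|^2/(2\sigma^2))$. Under $\Psi_S$, the vector $Z=V_\perp^\top(Y-\mathbf f)/\sigma$ has law $N(r,R)$, as $V_\perp^\top C_S=0$. Therefore
\begin{align}\label{eq:tilt}
\frac{d\Pi_n}{d\Psi_S}=\frac{e^{-\|Z\|^2/2}}{J(1)},\qquad J(t):=\E_{\Psi_S}e^{-t\|Z\|^2/2}=\frac{\exp(-\frac t2r^\top(I+tR)^{-1}r)}{\det(I+tR)^{1/2}}.
\end{align}
The divergence equals $\frac12(\tr R+\|r\|^2)+\log J(1)$, which is (i). The Hellinger affinity bounds $1-\tv$ from above and equals
\begin{align*}
\frac{J(1/2)}{J(1)^{1/2}}\le\prod_j\frac{(1+\varrho_j)^{1/4}}{(1+\varrho_j/2)^{1/2}}=\prod_j\Big(1-\frac{\varrho_j^2}{(2+\varrho_j)^2}\Big)^{1/4}.
\end{align*}
This gives (ii). By the Schur complement formula, $(I+R)^{-1}=V_\perp^\top(I+B)^{-1}V_\perp$, so (iii) is Cauchy's interlacing theorem.

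For (iv), write $\Lambda=v^\top Z+\Lambda'$ with $\Lambda'$ independent of $Z$ under $\Psi_S$. The change of measure \eqref{eq:tilt} preserves this independence and the law of $\Lambda'$, and turns the covariance of $Z$ into $R(I+R)^{-1}$. The variance ratio is thus at most $1+\|R\|$. Equality holds when $v$ is a leading eigenvector of $R$ and $\Lambda'$ is constant.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Lemma \ref{lem:nodes}} (Interpolation nodes)]
\leavevmode
\step{Step 1: Choice of the nodes.}
The function $F(s)=\nu(s^{-b},\infty)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. By \eqref{eq:split}, it is $1$-Lipschitz and $F(s)=s$ for $s\le1/\gamma$. Moreover, $1-F(s)\le\mathbb P(W\le s^{-b})\le s^{-b/2}$, so $F^{-1}(t)\le(1-t)^{-2/b}$. Set
\begin{align*}
j_i=\Big\lceil(m+1)F^{-1}\Big(\frac i{m+1}\Big)\Big\rceil\wedge\big(\lfloor m\log m\rfloor+i\big).
\end{align*}
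Both sequences in the minimum increase strictly, and $j_i=i$ for $i\le m/\gamma$. For $t\in(0,1)$, \eqref{eq:x} gives
\begin{align}\label{eq:quant}
z_{\lceil tm\rceil}\to F^{-1}(t)^{-b},\qquad z_{\lceil tm\rceil}\le Ct^{-b}.
\end{align}
If $t$ is uniformly distributed, the limit has law $\nu$. This proves the weak convergence.

\step{Step 2: Upper bound.}
For $\delta\in(0,1)$, let $U_\delta(x)=\int\log(|x-y|\vee\delta)\,\nu(dy)$, and define $U_{m,\delta}$ in the same way from the empirical distribution of the nodes. The function $\log(|x-y|\vee\delta)-\log(1+x)$ extends continuously to $[0,\infty]\times[0,\infty)$, and its absolute value is at most $\log((2+y)/\delta)$. Apply \eqref{eq:quant} and dominated convergence along sequences of points $x$ that converge in $[0,\infty]$. This shows
\begin{align}\label{eq:unif}
\sup_{x\ge0}|U_{m,\delta}(x)-U_\delta(x)|\to0.
\end{align}
Both $\log|q(x)|$ and $\log|q_i(x)|$ are at most $mU_{m,\delta}(x)+\log(1/\delta)$. An index $j$ that was not selected exceeds $m/\gamma$, so $0\le x_j\le\gamma^b+o(1)$. By Dini's theorem, $U_\delta\downarrow U$ locally uniformly as $\delta\to0$. The first bound in \eqref{eq:nodes} now follows from \eqref{eq:U}.

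\step{Step 3: Lower bound.}
Write $s_l=z_l^{-1/b}$. By \eqref{eq:x}, eventually $|s_l-j_l/m|\le m^{-\eta/2}/4$ for all $l$. If $|i-l|\ge m^{1-\eta/2}$, it follows that $|s_i-s_l|\ge|i-l|/(2m)$. The mean value theorem, applied on an interval of this length starting at $s_i\wedge s_l$, gives $|z_i-z_l|\ge(1+s_l)^{-b-1}|i-l|/(2m)$. With the bound on $F^{-1}$, we get
\begin{align*}
-\log|z_i-z_l|\le C+C\log\frac{m+1}{m+1-l}+\log\frac m{|i-l|}.
\end{align*}
For the at most $2m^{1-\eta/2}$ other indices $l\ne i$, the gap condition in \eqref{eq:esp} bounds the left side by $C\log n$. The sum of the left side over any set of at most $vm$ indices $l\ne i$, $v\le1$, is therefore at most $Cmv\log(e/v)+o(m)$, uniformly in $i$.

The measure $\nu$ has no atoms, so the distribution functions of the nodes converge uniformly. Hence eventually at most $v_\delta m$ nodes lie within distance $\delta$ of any point, where $v_\delta\to0$ as $\delta\to0$. The nodes at distance at least $\delta$ from $z_i$ contribute at least $mU_{m,\delta}(z_i)$ to $\log|q_i(z_i)|$, since $\log\delta<0$. With \eqref{eq:unif} and $U_\delta\ge U$, we obtain
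\begin{align*}
m^{-1}\log|q_i(z_i)|\ge U(z_i)-Cv_\delta\log(e/v_\delta)-o(1).
\end{align*}
Letting $\delta\to0$ proves the second bound.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prp:ritz}} (Eigenvectors and Ritz values)]
\leavevmode
\step{Step 1: Converged eigenvectors.}
For $j\le tm$, we have $z_j=x_j\ge t^{-b}-o(1)$. Since $t^{-b}>\gamma^b$, this implies $U(z_j)\ge U_0+2c$ for some $c>0$. The vector $q_j(A)Y$ lies in $\mathcal K_m$, and $q_j$ vanishes at all other nodes. By \eqref{eq:good} and \eqref{eq:nodes},
\begin{align*}
\Big\|\widehat u_j-\frac{q_j(A)Y}{q_j(z_j)\langle Y,\widehat u_j\rangle}\Big\|\le n^3e^{m(U_0-U(z_j)+o(1))}\le e^{-cm}.
\end{align*}
This is (i). Interlacing gives $\theta_i\le x_i\le C(m/i)^b$ for all $i\le m$. For $i\le tm$, apply the min-max principle to the projection of $\vspan\{\widehat u_1,\dots,\widehat u_i\}$ onto $\mathcal K_m$. As $\|A\|\lesssim m^b$, this yields $\theta_i\ge x_i-o(1)$ uniformly. The empirical distributions of the $\theta_i$ are thus tight, and every subsequential limit $\nu'$ agrees with $\nu$ on $(\gamma^b,\infty)$.

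\step{Step 2: The remaining Ritz values.}
The polynomial $P(z)=\prod_i(z-\theta_i)$ minimizes $\|p(A)Y\|$ among monic polynomials $p$ of degree $m$, see \cite[Chapter 6]{Saa11}. In particular, $\|P(A)Y\|\le\|q(A)Y\|$. Hence \eqref{eq:good} and \eqref{eq:nodes} give $\max_i|P(z_i)|\le e^{m(U_0+o(1))}$. For fixed $z\in\mathbb C\setminus[0,\infty)$, partial fractions and $U\ge U_0$ yield
\begin{align*}
\Big|\frac{P(z)}{q(z)}\Big|=\Big|1+\sum_{i\le m}\frac{P(z_i)}{q_i(z_i)(z-z_i)}\Big|\le e^{o(m)}.
\end{align*}
The bound $\theta_i\vee z_i\le C(m/i)^b$ makes $\log|z-\cdot\,|$ uniformly integrable for both empirical distributions. Passing to the limit, we find
\begin{align*}
u(z):=\int\log|z-y|\,(\nu'-\nu)(dy)\le0.
\end{align*}
The signed measure $\nu'-\nu$ has total mass zero and is supported in $[0,\gamma^b]$. So $u$ is harmonic on the complement of this interval in the Riemann sphere, is nonpositive there by continuity, and vanishes at infinity. By the maximum principle, $u=0$. Its expansion at infinity shows that all moments of $\nu'-\nu$ vanish, and therefore $\nu'=\nu$.
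\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prp:res}} (The CG residuals)]
\leavevmode
\step{Step 1: The residual matrix.}
Since $B\mathcal K_{m-1}\subset\mathcal K_m$, the block $B_{21}$ has rank at most one. In the basis $(V,V_\perp)$, the matrices $B$ and $\operatorname{diag}(B_{11},R)$ thus differ by a matrix of rank at most three, so
\begin{align*}
\big|N_R(x)+\#\{i:\theta_i>x\}-\#\{j:x_j>x\}\big|\le3.
\end{align*}
By \eqref{eq:split} and Proposition \ref{prp:ritz}(ii), $N_R(x)/m\to\rho(x,\infty)$ for all $x>0$. This implies $\liminf\|R\|/a\ge\gamma^b$. Conversely, Proposition \ref{prp:ritz}(i) gives, for every $t<1/\gamma$,
\begin{align*}
\|R\|\le\|B_{22}\|\le\|BV_\perp\|\le\beta_{\lfloor tm\rfloor+1}+\beta_1\sqrt m\,e^{-cm}=(t^{-b}+o(1))a.
\end{align*}
This proves the first part of \eqref{eq:res}. Bounded convergence gives the $L^1$ convergence on $[\delta,\infty)$ for every $\delta>0$. Near zero, we use $\rho(x,\infty)\le x^{-1/b}$ and, by Lemma \ref{lem:div}(iii), \eqref{eq:good} and \eqref{eq:x},
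\begin{align}\label{eq:small}
\frac1m\int_0^\delta N_R(x)\,dx\le\frac1m\sum_{j\le n}(x_j\wedge\delta)\lesssim\delta^{1-1/b}+(m/N)^{b-1}\log n.
\end{align}
The last term tends to zero, so the second part follows.

\step{Step 2: The residual vector.}
We use the classical deflation argument, see \cite{AL86}. The vector $C_SY$ minimizes the $K_\sigma^{-1}$-norm of $Y-K_\sigma w$ over $w\in S$. If $S\supset\mathcal K_m$, every polynomial $p$ of degree at most $m$ with $p(0)=1$ therefore satisfies
\begin{align*}
\sigma\|r\|\le(1+\beta_1)^{1/2}\|Y\|\max_j|p(1+\beta_j)|.
\end{align*}
Let $l=\lfloor m/2\rfloor$. Take for $p(y)$ the product of $\prod_{j\le l}(1-y/(1+\beta_j))$ and the Chebyshev polynomial of degree $l$ for the interval $[1,1+\beta_{l+1}]$, normalized at zero. Then the maximum is at most $2\exp(-2l/\sqrt{1+\beta_{l+1}})$. By admissibility, $l/\sqrt{1+\beta_{l+1}}\gtrsim m\wedge(m^{b+2}/n)^{1/2}\ge n^c$. The claim follows after decreasing $c$.
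\end{proof}

\section{Proofs for the examples}\label{app:ex}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prp:matern}} (Spectrum of Mat\'ern matrices)]
We have $k(x,x')=(2\pi)^{-d}\int e^{\mathrm i\omega^\top(x-x')}s(\omega)\,d\omega$, where $s(\omega)$ is a constant multiple of $(c_2^2+\|\omega\|^2)^{-\alpha-d/2}$. The space $\mathbb H$ is the Sobolev space of order $\alpha+d/2$ on the cube, with an equivalent norm. Steps 1 and 2 locate the eigenvalues, and Steps 3 to 5 separate them.

\step{Step 1: Population eigenvalues.}
The leading asymptotics are due to Widom \cite{Wid63}, but we need a polynomial remainder. We study $\Theta(\lambda)=\sum_j(\lambda_j\wedge\lambda)$ as $\lambda\to0$. Put $L=\lambda^{-1/(2\alpha+d)}$ and $\delta=L^{-1/6}$. Partition the cube into cells $I$ of side $w\asymp L^{-1/2}$, and let $g_I=\inf_Ig$. Substituting $\omega=L\omega'$ shows that
\begin{align*}
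\Theta_0(\lambda):=\Big(\frac w{2\pi}\Big)^d\sum_I\int\big(g_Is(\omega)\big)\wedge\lambda\,d\omega=c\lambda L^d(1+O(w)).
\end{align*}
We claim that $\Theta=(1+O(\delta))\Theta_0$.

For the upper bound, write $e_\omega(x)=e^{\mathrm i\omega^\top x}$. For any finite dimensional subspace $E$ of the complex space $L^2(G)$, the trace of the kernel operator on $E^\perp$ is at least $\sum_{j>\dim E}\lambda_j$. Thus
\begin{align}\label{eq:theta}
\Theta(\lambda)\le\lambda\dim E+(2\pi)^{-d}\int s(\omega)\dist(e_\omega,E)^2\,d\omega.
\end{align}
The set $\mathcal B_I=\{g_Is>\lambda\}$ is a ball with radius of order $L$. Let $E$ be spanned by the functions $\mathbf 1_Ie_v$, where $v\in2\pi(w(1+2\delta))^{-1}\mathbb Z^d$ is within distance $\delta L$ of $\mathcal B_I$. Then $\dim E=(1+O(\delta))(w/2\pi)^d\sum_I|\mathcal B_I|$.

For $\omega\in\mathcal B_I$, multiply $e_\omega$ by a smooth cutoff that equals one on $I$, is supported in the concentric cube of side $w(1+2\delta)$, and varies on the scale $w\delta$. The Fourier coefficients of the product on that cube are $O((w\delta\|v-\omega\|)^{-p})$ for every $p$. As $w\delta^2L\asymp L^{1/6}$, the omitted frequencies contribute less than any power of $L^{-1}$ to the error on $I$. For $\omega\notin\mathcal B_I$, approximate $e_\omega$ by zero on $I$. Now \eqref{eq:theta} gives $\Theta\le(1+O(\delta))\Theta_0$.

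For the lower bound, replace $g$ by the step function $\underline g=\sum_Ig_I\mathbf 1_I$, and replace $s$ by $\tilde s=s\wedge(\lambda/\min g)$. This does not increase any eigenvalue. Let $\tilde k$ be the inverse Fourier transform of $\tilde s$. Let $T$ be the operator on $L^2([0,1]^d)$ with kernel $\underline g(x)^{1/2}\tilde k(x-x')\underline g(x')^{1/2}$, and let $T_0$ be its block diagonal part with respect to the cells. The points $x$ for which $x$ and $x+v$ lie in different cells have measure $O(\|v\|/w)$. By the Cauchy-Schwarz inequality and Plancherel's theorem,
\begin{align*}
\|T-T_0\|_{\mathrm{HS}}^2\lesssim w^{-1}\int\|v\|\,\tilde k(v)^2dv\lesssim w^{-1}\|\tilde s\|_{L^2}\|\nabla\tilde s\|_{L^2}\lesssim\lambda^2L^{d-1/2}.
\end{align*}
The spectral projection of $T$ for $(\lambda,\infty)$ has rank at most $\tr T/\lambda\lesssim L^d$. Testing $T-T_0$ against it gives $\tr(T-\lambda)_+\le\tr(T_0-\lambda)_++C\lambda L^{d-1/4}$. The eigenvalues of the block $I$ are $\int g_I\tilde s\,|\widehat\varphi_j|^2$, where the $\widehat\varphi_j$ are the unitary Fourier transforms of its eigenfunctions. Bessel's inequality gives $\sum_j|\widehat\varphi_j|^2\le(w/2\pi)^d$, so by Jensen's inequality,
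\begin{align*}
\tr(T_0-\lambda)_+\le\Big(\frac w{2\pi}\Big)^d\sum_I\int(g_I\tilde s-\lambda)_+\,d\omega=\tr T-\Theta_0(\lambda).
\end{align*}
Hence $\Theta(\lambda)\ge\tr T-\tr(T-\lambda)_+\ge\Theta_0(\lambda)-C\lambda L^{d-1/4}$, which proves the claim.

We have shown that $\Theta(\lambda)=c\lambda^{1-1/b}(1+O(L^{-1/6}))$. The function $\Theta$ is concave with right derivative $\#\{j:\lambda_j>\lambda\}$. Difference quotients with steps $\pm\lambda L^{-1/12}$ determine this derivative up to a relative error $O(L^{-1/12})$. Inverting gives
\begin{align}\label{eq:weyl}
\lambda_j=c_0j^{-b}\big(1+O(j^{-1/(12d)})\big).
\end{align}

\step{Step 2: Empirical eigenvalues.}
With $k_x=k(x,\cdot)$, the operators $\Sigma=\E\,k_{X_1}\otimes k_{X_1}$ and $\widehat\Sigma=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$ on $\mathbb H$ have the nonzero eigenvalues $\lambda_j$ and $\widehat\lambda_j$. We use the following operator Bernstein inequality, see the appendix of \cite{FS20}. If $\xi_i$ are i.i.d.\ self-adjoint Hilbert-Schmidt operators with $\|\xi_i\|\le D$ and $\E\xi_i^2\le\mathcal V$, then for $t\ge1$, with probability at least $1-2e^{-t}$,
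\begin{align*}
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\le C\Big(\frac{Dv}n+\sqrt{\frac{\|\mathcal V\|v}n}\Big),\qquad v=t\log\frac{2e\tr\mathcal V}{\|\mathcal V\|}.
\end{align*}
The Gagliardo-Nirenberg inequality $\|f\|_\infty\lesssim\|f\|_{L^2(G)}^{1-1/b}\|f\|_{\mathbb H}^{1/b}$ implies $f(x)^2\lesssim\lambda_j^{-1/b}\langle f,(\Sigma+\lambda_j)f\rangle_{\mathbb H}$. So $h_i=(\Sigma+\lambda_j)^{-1/2}k_{X_i}$ satisfies $\|h_i\|_{\mathbb H}^2\le D:=Cj$. Take $\xi_i=h_i\otimes h_i$, $t=2\log n$ and $\mathcal V=D\Sigma(\Sigma+\lambda_j)^{-1}$, for which $D/2\le\|\mathcal V\|\le D$ and $\tr\mathcal V\le D^2$. With high probability, for all $j\le n^{\kappa'}$,
\begin{align*}
\pm(\widehat\Sigma-\Sigma)\le C\sqrt{j/n}\,\log n\;(\Sigma+\lambda_j).
\end{align*}
The min-max principle gives $|\widehat\lambda_j/\lambda_j-1|\lesssim\sqrt{j/n}\log n$. Together with \eqref{eq:weyl}, this proves the first part of \eqref{eq:esp} for every $\kappa'<1$.

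\step{Step 3: Dilating the design moves the eigenvalues.}
The recurrence relations of the Bessel functions give
\begin{align}\label{eq:bessel}
tM_\alpha'(t)=2\alpha M_\alpha(t)-M_{\alpha+1}(t).
\end{align}
Let $k^+$ be the kernel \eqref{eq:matern} with $\alpha+1$ in place of $\alpha$, with kernel matrix $K^+$ and Hilbert space $\mathbb H^+$. Then the derivative of $K(tX)$ at $t=1$ is $2\alpha K-K^+$.

The eigenvalue $\widehat\mu_j$ is locally Lipschitz on configurations of distinct points, hence differentiable at almost every $X$. At such an $X$, let $u$ be a limit point of unit eigenvectors $u_t$ for $\widehat\mu_j(tX)$ as $t\to1$. The identity $u^\top(K(tX)-K)u_t=(\widehat\mu_j(tX)-\widehat\mu_j)u^\top u_t$ shows that
\begin{align}\label{eq:virial}
\sum_{i\le n}X_i^\top\nabla_{X_i}\widehat\mu_j=2\alpha\widehat\mu_j-u^\top K^+u.
\end{align}
The function $f=\sum_iu_ik_{X_i}$ satisfies $\|f\|_{\mathbb H}^2=\widehat\mu_j$ and $\widehat\Sigma f=\widehat\lambda_jf$. The embedding $\iota:\mathbb H^+\to\mathbb H$ is compact, and $\iota^*k_x=k^+_x$. Since $\Sigma$ is injective, unit vectors $h$ with $\langle h,\Sigma h\rangle_{\mathbb H}\to0$ converge weakly to zero, and then $\iota^*h\to0$. It follows that $\iota\iota^*\le\frac\alpha2I+C\Sigma$ for some $C$. Therefore
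\begin{align*}
u^\top K^+u=\|\iota^*f\|_{\mathbb H^+}^2\le\widehat\mu_j\Big(\frac\alpha2+C\lambda_j+2C\|\widehat\Sigma-\Sigma\|\Big).
\end{align*}
There is thus a fixed $j_0$ such that, with high probability, \eqref{eq:virial} is at least $\alpha\widehat\mu_j$ for all $j>j_0$. By Step 2, $\widehat\mu_j\gtrsim n^{1-b}$ for $j\le n^{\kappa'}$. For each $j_0<j\le n^{\kappa'}$, one of the $nd$ partial derivatives of $\widehat\mu_j$ is consequently at least $cn^{-b}$.

\step{Step 4: Gaps for $j>j_0$.}
With high probability, all design points are at distance at least $n^{-3}$ from each other. Fix $j$, let $t\in[0,1]$ be one coordinate of one point $X_i$, and freeze all other coordinates. As in the study of gaps of Wigner matrices \cite{NTV17}, we compare with a minor. Let $\mu^*$ be the $j$-th eigenvalue of $K$ with row and column $i$ removed. It does not depend on $t$, and $\widehat\mu_{j+1}\le\mu^*\le\widehat\mu_j$. Hence
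\begin{align*}
\widehat\mu_j-\widehat\mu_{j+1}<\epsilon\qquad\text{implies}\qquad\widehat\mu_j<\mu^*+\epsilon.
\end{align*}

The values of $t$ for which $X_i$ is at distance at least $n^{-3}$ from the other points form at most $n$ intervals. By \eqref{eq:bessel}, $yM_\alpha'(y)$ and $y^2M_\alpha''(y)$ are bounded. On each interval, the derivatives of $K$ in $t$ thus satisfy $\|K'\|,\|K''\|\le M:=Cn^7$. The sum $\widehat\mu_1+\dots+\widehat\mu_j$ is the maximum of $\tr(PK)$ over projections $P$ of rank $j$. Adding $nMt^2/2$ makes it convex and $2nM$-Lipschitz. So $\widehat\mu_j$ is a difference of two such functions. Its derivative has total variation at most $8nM$ and is bounded by $M$. Integration by parts against $\varphi=(\widehat\mu_j-\mu^*)\wedge\epsilon\in[0,\epsilon]$ gives, on each interval,
\begin{align*}
\int(\widehat\mu_j')^2\,\mathbf 1\{\widehat\mu_j<\mu^*+\epsilon\}\,dt=\int\widehat\mu_j'\varphi'\,dt\le10nM\epsilon.
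\end{align*}
The values of $t$ in these intervals with $\widehat\mu_j-\widehat\mu_{j+1}<\epsilon$ and $\widehat\mu_j'\ge cn^{-b}$ therefore have measure $O(n^{9+2b}\epsilon)$. Integrate over the other coordinates, using that $g$ is bounded, and sum over $j$ and the $nd$ choices of $t$. By Step 3, the probability of a gap below $\epsilon$ for some $j_0<j\le n^{\kappa'}$ is at most $Cn^{11+2b}\epsilon+o(1)$. We take $\epsilon=n^{-12-2b}$.

\step{Step 5: Gaps for $j\le j_0$.}
Since $\widehat\lambda_j\to\lambda_j$, only multiple population eigenvalues need attention. Let $\lambda$ have multiplicity $p$, and collect its eigenfunctions in $\phi:\mathfrak X\to\R^p$. The kernel is bounded, so the central limit theorem for principal components \cite{DPR82} applies. It states that the corresponding $p$ values $\sqrt n(\widehat\lambda_j/\lambda-1)$ converge jointly in law to the ordered eigenvalues of a centered Gaussian symmetric matrix with the covariance of $\phi(X_1)\phi(X_1)^\top$.

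This matrix has a density on the space $\mathcal M=\vspan\{\phi(x)\phi(x)^\top-I:x\in\mathfrak X\}$. Choose points $y_1,\dots,y_p$ such that the $\phi(y_i)$ are linearly independent. As $t\to\infty$, the eigenvalues of $\sum_it^i\phi(y_i)\phi(y_i)^\top$ have the orders $t,\dots,t^p$, so they are eventually distinct. Subtracting a multiple of $I$ gives an element of $\mathcal M$ with simple spectrum. The discriminant is thus a nonzero polynomial on $\mathcal M$, and the limiting eigenvalues are almost surely distinct. Hence $\widehat\lambda_j-\widehat\lambda_{j+1}\ge1/n$ for all $j\le j_0$ with high probability.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Proposition \ref{prp:series}} (Series priors)]
We use the relative perturbation bound of \cite{JW23} in the form given in \cite[Section 6.2]{SS24}. For $\lambda_j=c_0j^{-b}$, uniformly bounded moments of order $p>4$ and $N\log N=o(\sqrt{n/\log n})$, it states that
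\begin{align*}
\max_{j\le N}|\widehat\lambda_j/\lambda_j-1|\le C\sqrt{\log n/n}
\end{align*}
outside an event of probability $O(N^2n^{1-p/4})$. Take $p=8$ and $N=\lfloor n^{\kappa'}\rfloor+1$ with $\kappa'<1/2$. The first part of \eqref{eq:esp} follows at once. The second follows from $1-\lambda_{j+1}/\lambda_j\ge1/(j+1)\gg\sqrt{\log n/n}$.
\end{proof}

\end{document}
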